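# Online Auctions in IaaS Clouds: The Optimal Worst-Case Profit Ratio for Small Bids under Convex Server Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Huang, Wu, Li and Lau gave a truthful online auction for customized virtual machines under superlinear server costs. Its profit is $O(\alpha_1+\log\chi)$-competitive, where $\alpha_1$ is their welfare ratio and $\chi$ measures the spread of the private values. Later work found the optimal welfare ratio $\alpha^*$. We determine the optimal profit ratio $\Gamma^*$.

We assume small demands, known bounds on the value per unit of resource (including a cap in each time slot), and convex costs with zero marginal cost at zero load. The ratio $\Gamma^*$ is the threshold at which a one-dimensional inequality becomes solvable. A randomized posted-price auction approaches it. In the worst case over systems built from rescaled copies of a given cost function and cap, no truthful auction does better.

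For power costs of a fixed degree, $\Gamma^*=\max\{\alpha^*,\ln\chi\}+O(\ln\alpha^*)$, and $\Gamma^*$ has a closed form when capacity is ample. For these costs a second auction approaches the welfare ratio $\alpha^*$ with the best possible coefficient of $\ln\chi$ in profit.

**Keywords:** Cloud Computing; Profit Maximization; Posted Prices; Convex Costs; Competitive Analysis

## 1. INTRODUCTION

An Infrastructure-as-a-Service provider that sells virtual machines (VMs) online faces two kinds of uncertainty. It does not know future demand, so it must decide how much cheap capacity to hold back. It also does not know what the current user would pay. For social welfare only the first matters, because a posted price screens users without revealing their values. For profit both matter.

Zhang et al. [1] studied both objectives with heterogeneous servers, several resource types and time-varying demands. For costs $f(y)=ay^{1+\beta}$ with capacity $C$, and unit values at most $U$, their welfare ratio is
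$$\alpha_1=\max\Big\{4(1+\beta),\ \tfrac{2(1+\beta)}{\beta}\ln\tfrac{U}{f'(C)}\Big\}.$$
For profit they multiply each price by a random power of two. This doubles the welfare ratio. Their proof gives the profit ratio $\max\{6\alpha_1,\,2\alpha_1+4\log_2\chi\}$, with a spread parameter $\chi$ at least as large as ours.

The welfare bound has since been made optimal [4, 5, 6, 7]. We know of no improvement to the profit bound in this model. Substituting a better welfare auction into the same reduction still yields the sum of a welfare term and a $\log\chi$ term, with constant-factor losses. An exact answer requires choosing the resource prices and the random surcharge together. It also requires a lower bound in which both kinds of uncertainty act at once.

**Our Contributions.** Our results are for small demands, under the cost and value assumptions of Sec. 3.1.

First, we determine the optimal worst-case profit ratio $\Gamma^*$ for convex costs with capacities. A posted-price auction approaches it without additive loss (Theorem 2). The matching lower bound holds for all randomized, individually rational auctions that are truthful in expectation (Theorem 3). It uses systems with many servers and resource types.

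Second, we evaluate $\Gamma^*$ for power costs (Theorem 4). With $q=1+1/\beta$,
$$\max\{\alpha^*,\,1+\ln\chi\}\ \le\ \Gamma^*\ \le\ \max\{\alpha^*+2,\ 1+\ln(q\alpha^*\chi)\}.$$
Up to a logarithmic term, the two uncertainties therefore cost their maximum rather than their sum. When capacity is ample we obtain a closed form. For cubic costs and $\chi=50$ it gives about $6.15$, where the proof in [1] gives $72$.

Third, for power costs we remove the welfare loss of the reduction (Theorem 5). For every $\alpha>\alpha^*$, one auction is asymptotically $\alpha$-competitive in welfare and has profit ratio $\frac{\alpha}{\alpha-1}\ln\chi+O_{\alpha,\beta}(1)$. The coefficient $\frac{\alpha}{\alpha-1}$ is optimal. We also give upper bounds for arbitrary demand profiles and for bidders with several options.

**Organization.** Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 contains the auctions and the lower bound. Sec. 5 gives the extensions, Sec. 6 compares the guarantees numerically, and Sec. 7 concludes.

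## 2. RELATED WORK

Blum et al. [3] introduced online pricing with increasing production costs. Huang and Kim [4] characterized the optimal welfare ratio, which is $(1+\beta)^{1+1/\beta}$ for power costs. Tan et al. [5, 6] added capacities, and Sang, Sun and Tan [7] described the family of optimal pricing rules. Our Margin Condition generalizes the integral inequality of these papers, and Lemma 3 is a version of the structural lemma of [3]. We claim no novelty for the welfare ratio $\alpha^*$.

Awerbuch, Azar and Meyerson [2] turn an online allocation algorithm into a truthful auction for profit. The resulting ratio is of the order of the algorithm's ratio plus the logarithm of the value range. Blum et al. [3] and Zhang et al. [1] extend this approach to production costs. These are the closest results to ours.

Exact revenue ratios are known without convex costs. For one item type, see Ball and Queyranne [8], Eren and Maglaras [9], and Ma, Simchi-Levi and Teo [10]. Ma and Simchi-Levi [11] treat many item types when each customer's purchase probabilities are revealed on arrival.

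We borrow three further tools. After a shift of the values, Lemma 1 is the single-buyer minimax pricing problem of Bergemann and Schlag [12], in the weighted form of Anunrojwong, Balseiro and Besbes [13]. Our lower bound retires servers at random, as in the triangular instances of [14, 11]. Sec. 5.2 adapts the single-buyer analysis of Balcan, Blum and Mansour [15].

Logarithmic dependence on job durations is familiar in models without costs [16, 17]. Sec. 5.1 shows that it is also needed here.

## 3. PROBLEM MODEL

### 3.1 Cloud System and the Auction

There are $S$ servers, $R$ resource types and $T$ time slots. A *cell* is a triple $c=(r,s,t)$, and we write $c\in s$ if it lies on server $s$. A load $y$ on this cell costs $f_c(y)=f_{rs}(y)$, which is infinite above the capacity $C_{rs}$.

On $[0,C_{rs}]$ each cost is convex, continuous and positive for $y>0$, and $f_{rs}(y)/y\to0$ as $y\to0$. The *power costs* $a_{rs}y^{1+\beta_{rs}}$ of [1, Sec. 4], with $a_{rs},\beta_{rs}>0$, are a special case.

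Bid $i$ asks for $d_{ic}=d_{ir}(t)$ units of resource $r$ in each slot $t$ of an interval, all on one server. It has a private value $v_i>0$ and states a bidding price $b_i$. The provider must place or reject it on arrival. Let $D_{ir}=\sum_t d_{ir}(t)$. We make three assumptions.

**A1 (value bounds).** For known $0<L_r\le U_r$, we have $L_rD_{ir}\le v_i\le U_rD_{ir}$ for all $r$. Thus $v_i\in[\ell_i,h_i]$ and $h_i\le\chi\ell_i$, where
$$\ell_i=\max_r L_rD_{ir},\qquad h_i=\min_r U_rD_{ir},\qquad \chi=\min_r U_r/L_r .$$

**A2 (per-slot cap).** For known $V_r\ge U_r$, we have $h_i\le V_r\,d_{ir}(t)$ whenever $d_{ir}(t)>0$. We write $V_c=V_r$.

**A3 (small demands).** Every $d_{ir}(t)$ is at most $\varepsilon$.

Assumptions A1 and A3 come from [1], whose spread parameter is $\max_r RU_r/L_r$. Assumption A2 corresponds to [5, Assumption 3]. It holds with $V_r=U_r$ for one-slot bids, and with $V_r=\Delta U_r$ for constant demands over at most $\Delta$ slots.

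The capacity argument in [1, Appendix D] uses $U_r$ as a per-slot cap. Proposition 2 shows that the bound $\alpha_1$ fails for long VMs without this reading, so we read $\alpha_1$ with $V_r$ in place of $U_r$.

Unless stated otherwise, $o(1)$ refers to $\varepsilon\to0$ with the costs, value bounds and auction parameters fixed. It is uniform in $T$ and in the bid sequence.

### 3.2 Mechanism Design Goals

*Welfare* is the accepted value minus the server costs, and *profit* is the total payment minus the server costs. As in [1], both are compared with the offline optimal welfare $OPT$. An auction is $\Gamma$-competitive in an objective if that objective has expectation at least $OPT/\Gamma$ on every fixed bid sequence.

A bidder may misstate her value, delay her arrival, or enlarge her demand or interval. Our auctions in Sec. 4 resist all these deviations for every outcome of their coins. The lower bounds assume only truthfulness in the bidding price and individual rationality, both in expectation. We call such auctions *admissible*.

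We use Myerson's characterization [18]. Fix the demand of one bid, and fix all other bids. In an admissible auction, the bid's acceptance probability $x(v)$ is nondecreasing on $[\ell,h]$, and its expected payment is at most $vx(v)-\int_\ell^v x$. This bound is the revenue of a random posted price with the same acceptance probabilities, with ties broken at random.

PROPOSITION 1. *In every system, an admissible auction with welfare ratio $\alpha$ and profit ratio $\Gamma\ge\alpha\ge1$ satisfies*
$$\Gamma(1-1/\alpha)\ge\ln(\chi\alpha/\Gamma).$$
*In particular, every admissible auction has profit ratio at least $1+\ln\chi$.*

The proof is in Appendix A.

The conjugate of a cost is $f^*(p)=\max_{0\le y\le C}\{py-f(y)\}$. It is nondecreasing and $C$-Lipschitz. It vanishes for $p\le0$ and is positive for $p>0$.

## 4. ONLINE AUCTIONS FOR PROFIT AND SOCIAL WELFARE MAXIMIZATION

### 4.1 Online Auction for Profit Maximization

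#### 4.1.1 Auction Design

**VM Allocation.** A *price curve* for a cost $f$ and a cap $V$ is a nondecreasing function $m:[0,\infty)\to[0,V]$ with a limit $\bar y\in(0,C]$, such that $m(y)=V$ for $y\ge\bar y$. Its *margin* is
$$\Lambda(y)=\int_0^y m(w)\,dw-f(y).$$
We fix one curve for each pair $(r,s)$. Bid $i$ *fits* on server $s$ if the current loads satisfy $y_c+d_{ic}\le\bar y_c$ for all $c\in s$. Its *reserve* is
$$M_i=\min_{s:\ i\text{ fits on }s}\ \sum_{c\in s}\int_{y_c}^{y_c+d_{ic}}m_c(w)\,dw, \tag{1}$$
with $M_i=\infty$ if it fits nowhere. An accepted bid goes to a minimizing server.

The reserves of the accepted bids telescope. With payments $\pi_i$ and final loads $y_c$,
$$\text{profit}=\sum_{i\text{ accepted}}(\pi_i-M_i)+\sum_c\Lambda_c(y_c). \tag{2}$$
The same identity holds for welfare, with $v_i$ in place of $\pi_i$.

**Payment Design.** Fix a target ratio $\Gamma\ge1+\ln\chi$. A bid with reserve $M$ and value range $[\ell,h]$ is offered the price
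$$\pi=\max\big\{\ell,\ M+e^{-\Gamma\xi}(h-M)^+\big\},\qquad \xi\text{ uniform on }[0,1]. \tag{3}$$
For $M<h$, the least such price is $\pi_0=\max\{\ell,\,M+e^{-\Gamma}(h-M)\}$. Define
$$g(M;\ell,h)=\pi_0-(\pi_0-M)\Big(\Gamma-\ln\frac{h-M}{\pi_0-M}\Big),$$
and let $g(M;\ell,h)=h$ for $M\ge h$. Lemma 1 shows that the surcharge $\pi-M$ collects a $1/\Gamma$ share of the value above $g$. The margins must cover the value below $g$. The largest threshold they can face is
$$G(z)=\sup\{g(z;\ell,h):\ 0<\ell\le h\le\min(\chi\ell,V)\},\qquad 0\le z\le V. \tag{4}$$

A *markup* is a nondecreasing function $P$ on $[0,V]$ with $z\le P(z)\le 2z$. Lemma 2 shows that $G$ is a markup.

DEFINITION 1. *A price curve satisfies the* Margin Condition *for a number $\gamma$ and a markup $P$ if*
$$\gamma\,\Lambda(y)\ge f^*\big(P(m(y))\big)\qquad\text{for all }y\in[0,\bar y].$$

DEFINITION 2. *A number $\Gamma\ge1+\ln\chi$ is* feasible *for $(f,V,\chi)$ if some price curve satisfies the Margin Condition for $(\Gamma,G)$. Let $\Gamma^*(f,V,\chi)$ be the infimum of the feasible numbers, or $\infty$ if there are none.*

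**Auction Mechanism.** Alg. 1 combines the two rules.

> **Algorithm 1: Random-Price Auction RP₁**
>
> Input: $\Gamma$, and for each $(r,s)$ a curve witnessing that $\Gamma$ is feasible for $(f_{rs},V_r,\chi)$. All loads start at $0$.
>
> When bid $i$ arrives:
> 1. Compute $M_i$ by (1). Reject the bid if $M_i=\infty$.
> 2. Draw $\pi_i$ by (3), with a fresh $\xi$.
> 3. If $b_i\ge\pi_i$, place the VM on a minimizing server, charge $\pi_i$ and update the loads. Otherwise reject the bid.

#### 4.1.2 Analysis

**(i) Truthfulness, Individual Rationality, and Polynomial Time**

THEOREM 1. *RP₁ is truthful and individually rational, respects all capacities, and never makes a loss. Given the curves and their integrals, it uses $O(RST)$ operations and function evaluations per bid.*

PROOF. Fix $\xi$. The price (3) does not depend on $b_i$, and it is nondecreasing in $M$, $\ell$ and $h$. Enlarging the demand or the interval cannot lower any of these. Delaying cannot lower $M$, because loads only grow. Hence no deviation lowers the price, and a truthful bidder buys exactly when the price is at most her value.

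Loads never exceed $\bar y_c\le C_{rs}$. All terms of (2) are nonnegative. Computing (1) dominates the running time. □

**(ii) Competitiveness in Profit**

We first show that (3) is the best possible offer to a single bid.

LEMMA 1. *Let $M\ge 0$, $0<\ell\le h$ and $g=g(M;\ell,h)$.*

*(a) For every $v\in[\ell,h]$, we have $\mathbb E[(\pi-M)\mathbf 1_{\pi\le v}]=(v-g)^+/\Gamma$.*

*(b) There is a value distribution on $[\ell,h]$, with mean $\bar v\ge g$, under which every admissible auction satisfies*
$$\mathbb E[\text{payment}]\le M\Pr[\text{accept}]+(\bar v-g)/\Gamma .$$

PROOF. If $M\ge h$, both sides of (a) vanish, and the point mass at $h$ proves (b). Assume $M<h$.

(a) The price has density $1/(\Gamma(w-M))$ on $(\pi_0,h]$. It has an atom at $\pi_0$ of mass $\omega=1-\frac1\Gamma\ln\frac{h-M}{\pi_0-M}$, and $g=\pi_0-\Gamma\omega(\pi_0-M)$. For $v\ge\pi_0$ the expectation is
$$\omega(\pi_0-M)+(v-\pi_0)/\Gamma=(v-g)/\Gamma .$$
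If $\ell\le v<\pi_0$, then $\omega=0$ and $g=\pi_0$, so both sides vanish.

(b) Let $\Pr[v\ge w]=(\pi_0-M)/(w-M)$ for $w\in[\pi_0,h]$. Then
$$\bar v=\pi_0+(\pi_0-M)\ln\frac{h-M}{\pi_0-M}=g+\Gamma(\pi_0-M).$$
Net of $M$ per sale, every posted price earns at most $\pi_0-M$ in expectation. Myerson's characterization completes the proof. □

For $0<\lambda\le1$ put
$$\rho(\lambda)=\ln\chi+\lambda-\ln\lambda,\qquad \kappa(\lambda)=1+\lambda(1-1/\chi).$$
Part (d) of the next lemma splits the threshold of a whole VM among its cells. Here $G_c$ denotes (4) with the cap $V_c$.

LEMMA 2. *Let $\ell\le h\le\chi\ell$ and $\Gamma\ge1+\ln\chi$.*

*(a) The function $g$ is nondecreasing in $M$, nonincreasing in $\Gamma$, and homogeneous of degree one in $(M,\ell,h)$.*

*(b) If $\Gamma\ge\rho(\lambda)$, then $g(M;\ell,h)\le\kappa(\lambda)M$.*

*(c) The function $G$ is a continuous markup.*

*(d) Suppose $h\le V_cd_c$ and $z_c\in[0,V_c]$ for each $c$ in a finite set. Then $g(\sum_c d_cz_c;\ell,h)\le\sum_c d_cG_c(z_c)$.*

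The proof is in Appendix B. By (a), every number above a feasible number is feasible.

The next lemma is weak duality, with the error from finite demands made explicit.

LEMMA 3. *Assume A1 and A3, and let the curve of each cell $c$ satisfy the Margin Condition for $(\gamma,P_c)$. Consider an allocation with loads $y_c\le\bar y_c$, and put $p_c=P_c(m_c(y_c+\varepsilon))$. If numbers $u_i\ge0$ satisfy*
$$u_i\ge v_i-\sum_{c\in s}d_{ic}p_c\qquad\text{for all }i,s, \tag{5}$$
*then $\sum_i u_i+\gamma\sum_c\Lambda_c(y_c)\ge(1-o(1))OPT$.*

PROOF. Let $F\ge OPT$ be the optimal welfare when bids may be accepted fractionally and split among servers. Let $y^*_c$ be the loads in that optimum.

We first bound the total load $Y$ of any feasible fractional allocation. By A1 its value is at least $LY$, where $L=\min_rL_r/R$. Choose $\theta_0\in(0,1]$ so that $f_c(\theta_0y)\le\theta_0Ly/2$ for all $c$ and all $y$ up to capacity. Scaling the allocation by $\theta_0$ gives $F\ge\theta_0LY/2$. Thus $Y\le KF$ with $K=2/(\theta_0L)$.

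By (5),
$$F\le\sum_iu_i+\sum_c\big(p_cy_c^*-f_c(y_c^*)\big).$$

Suppose $y_c\ge\sqrt\varepsilon$. The Margin Condition at $\min\{y_c+\varepsilon,\bar y_c\}$ bounds the term of $c$ by
$$f_c^*(p_c)\le\gamma\Lambda_c(y_c)+\gamma\varepsilon V_c\le\gamma\Lambda_c(y_c)+\gamma\sqrt\varepsilon\,V_c\,y_c .$$

Suppose instead $y_c<\sqrt\varepsilon$. Then the term is at most $\eta y_c^*$, where $\eta=2\max_c m_c(\sqrt\varepsilon+\varepsilon)$, and $\Lambda_c(y_c)\ge0$. The Margin Condition gives $f_c^*(m_c(y))\le\gamma V_cy$ for $y\le\bar y_c$. Hence $m_c(y)\to0$ as $y\to0$, and $\eta=o(1)$.

Summing over the cells, and applying the load bound to both allocations, gives
$$F\le\sum_iu_i+\gamma\sum_c\Lambda_c(y_c)+K\big(\eta+\gamma\sqrt\varepsilon\max_cV_c\big)F.\qquad\square$$

THEOREM 2. *Assume A1–A3, and let $\Gamma>\max_{r,s}\Gamma^*(f_{rs},V_r,\chi)$. Then RP₁ is $(1+o(1))\Gamma$-competitive in profit.*

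PROOF. Fix a run, with final loads $y_c$. Put $P_c=G_c$ and $u_i=(v_i-g(M_i;\ell_i,h_i))^+$. We verify (5).

If bid $i$ did not fit on $s$, then some $c\in s$ has $d_{ic}>0$ and $y_c+\varepsilon>\bar y_c$. Hence $p_c\ge V_c$, and A2 gives $d_{ic}p_c\ge v_i$.

If it did fit, then $M_i\le\sum_{c\in s}d_{ic}m_c(y_c+\varepsilon)$. Lemma 2(a) and (d), applied to the cells with $d_{ic}>0$, give $g(M_i;\ell_i,h_i)\le\sum_{c\in s}d_{ic}p_c$.

So Lemma 3 applies to every run. Given the history before bid $i$, Lemma 1(a) shows that its expected contribution to the first sum in (2) is $u_i/\Gamma$. Therefore
$$\Gamma\,\mathbb E[\text{profit}]=\mathbb E\Big[\sum_iu_i+\Gamma\sum_c\Lambda_c(y_c)\Big]\ge(1-o(1))OPT.\qquad\square$$

**(iii) Optimality**

For $a,N>0$, a *rescaled copy* of $(f,V)$ has cost $aNf(y/N)$, capacity $NC$ and cap $aV$. It has the same $\Gamma^*$, since a curve $m(y)$ corresponds to the curve $a\,m(y/N)$.

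THEOREM 3. *Let $\Gamma<\Gamma^*(f,V,\chi)$. There is a system with $T=1$ and spread $\chi$, in which every $(f_{rs},V_r)$ is a rescaled copy of $(f,V)$, with the following property. For all sufficiently small $\varepsilon$, no admissible auction is $\Gamma$-competitive in profit on bids satisfying A1–A3.*

The hard instance comes from the following consequence of infeasibility, proved in Appendix C.

LEMMA 4. *Suppose $\Gamma\ge1+\ln\chi$ is not feasible. Then there are an integer $n$, a probability vector $\mu\in\mathbb R^n$ and a number $\delta>0$ such that, with $z_k=kV/n$,*
$$\Gamma\sum_k\mu_k\Big[\sum_{j\le k}z_j(y_j-y_{j-1})-f(y_k)\Big]\le\sum_k\mu_kf^*(G(z_k))-\delta$$
*for all $0=y_0\le y_1\le\dots\le y_n\le C$.*

PROOF OF THEOREM 3. If $\Gamma<1+\ln\chi$, apply Proposition 1 to one server with one resource. Otherwise take $n,\mu,\delta$ from Lemma 4.

For each $k$, choose a range $[\ell_k,h_k]$ allowed in (4) such that
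$$g_k:=g(z_k;\ell_k,h_k)\ge G(z_k)-\delta/(2C).$$
Then $f^*(G(z_k))\le f^*(g_k)+\delta/2$. Let $\mathcal F_k$ be the distribution of Lemma 1(b) for this range and $M=z_k$, with mean $\bar v_k$. Let $Q_k\in[0,C]$ attain $f^*(g_k)$, and put
$$W_k=\bar v_kQ_k-f(Q_k)=f^*(g_k)+Q_k(\bar v_k-g_k)\in[0,VC].$$

*The system.* There are $S$ servers and $S+2$ resources. The parameters $S$, $\theta\in(0,1)$ and $N\ge1$ are chosen at the end.

- The *main* resource has cost $f$ and $U_r=V$.
- The *signal* resource has cost $Nf(y/N)$, with $U_r=V$ and $L_r=V/\chi$.
- For each server $s$ there is a *gate* resource with $U_r=V/\theta$. It costs $f(y)/\theta$ on server $s$ and $Nf(y/N)/\theta$ on the other servers.

All remaining $L_r$ equal $\min_kh_k/\chi$, and $V_r=U_r$ for all $r$. The spread is $\chi$, and every pair is a rescaled copy of $(f,V)$.

*The bids.* Each server $s$ independently draws a hidden lifetime $\tau_s\sim\mu$. In phase $k=1,\dots,n$, exactly $\lfloor S\mu_kQ_k/\varepsilon\rfloor$ bids arrive. Each demands $\varepsilon$ of the main resource and $\varepsilon h_k/V$ of the signal resource. It demands $\theta\varepsilon$ of gate $s$ if $k\le\tau_s$, and $\varepsilon$ otherwise. Thus server $s$ becomes expensive after phase $\tau_s$.

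The range that A1 assigns to such a bid is $[\varepsilon h_k/\chi,\varepsilon h_k]$. Its value is $\varepsilon$ times an independent sample from $\mathcal F_k$, so A1–A3 hold.

*The offline optimum.* Let $S_k$ be the number of servers with lifetime $k$. Choose $\min\{S_k,\lfloor S\mu_k\rfloor\}$ of them, which in expectation is at least $S\mu_k-1-\sqrt S$. Give each chosen server $\lfloor Q_k/\varepsilon\rfloor$ bids of phase $k$, without looking at their values. On each server, the signal and gate resources then cost at most
$$\zeta=f(\theta C)/\theta+SNf(C/N)/\theta .$$
Hence
$$\mathbb E[OPT]\ge S\sum_k\mu_kW_k-n(1+\sqrt S)VC-S(\zeta+\varepsilon V). \tag{6}$$

*The auction.* Credit a server with $\varepsilon z_k$ for each phase-$k$ bid that it hosts. Let $X_s$ be the credit of server $s$ minus its total cost. Apply Lemma 1(b) to each bid, conditioned on the lifetimes and the other values. This gives
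$$\Gamma\,\mathbb E[\text{profit}]\le S\sum_k\mu_kQ_k(\bar v_k-g_k)+\Gamma\sum_s\mathbb E[X_s]. \tag{7}$$

Fix a server $s$, the auction's coins, all values and all other lifetimes. Let $y_j$ be the main load of $s$ after phase $j$ in the run with $\tau_s=n$. The run with $\tau_s=k$ agrees with this run through phase $k$.

Suppose that run later adds main load $w$ to $s$. This earns credit at most $Vw$, and gate $s$ then costs at least $f(w)/\theta$ on $s$. Therefore, when $\tau_s=k$,
$$X_s\le\sum_{j\le k}z_j(y_j-y_{j-1})-f(y_k)+f^*(\theta V)/\theta .$$
Averaging over $\tau_s$ and applying Lemma 4 gives
$$\Gamma\,\mathbb E[X_s]\le\sum_k\mu_kf^*(g_k)-\delta/2+\Gamma f^*(\theta V)/\theta .$$

Combining this with (6) and (7),
$$\frac{\Gamma\,\mathbb E[\text{profit}]-\mathbb E[OPT]}{S}\le-\frac\delta2+\frac{n(1+\sqrt S)VC}{S}+\frac{\Gamma f^*(\theta V)}{\theta}+\zeta+\varepsilon V .$$

Since $f$ is positive on $(0,C]$, we have $f^*(\theta V)/\theta=\max_w\{Vw-f(w)/\theta\}\to0$ as $\theta\to0$. Since $f(y)/y\to0$, we also have $f(\theta C)/\theta\to0$ as $\theta\to0$, and $Nf(C/N)\to0$ as $N\to\infty$.

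Choose $S$ large, then $\theta$ small, then $N$ large. The right side is then negative for all small $\varepsilon$, so some bid sequence violates the ratio $\Gamma$. □

When $\chi=1$, the markup $G$ is the identity and demands determine values. Any allocation algorithm can then collect its welfare as profit. So
$$\alpha^*=\Gamma^*(f,V,1)$$
is a worst-case lower bound on the welfare ratio of every online algorithm, and it remains one when the $L_r$ are lowered. This is the welfare threshold studied in [4, 5, 7].

**(iv) The Ratio for Power Costs**

For $f(y)=ay^{1+\beta}$, put $q=1+1/\beta$, $A=(1+\beta)^q$ and
$$\Phi(\alpha)=\min_{0<\lambda\le1}\max\{\rho(\lambda),\ \alpha\,\kappa(\lambda)^q\}.$$

THEOREM 4. *For a power cost with capacity $C$ and cap $V$:*

*(a) $\max\{\alpha^*,\Phi(A)\}\le\Gamma^*\le\Phi(\alpha^*)$.*

*(b) Always $\alpha^*\ge A$. If $V\le(1+\beta)f'(C)$, then $\alpha^*=A$ and $\Gamma^*=\Phi(A)$.*

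*(c) An explicit curve satisfies the Margin Condition for $(\alpha,\mathrm{id})$ whenever*
$$\alpha\ge\max\big\{e(1+\beta),\ 2+\beta+\ln\big(qV/f'(C)\big)\big\}.$$

The proof is in Appendix D. It uses the inequality
$$f^*(\kappa p)\le\kappa^qf^*(p)\qquad(\kappa\ge1), \tag{8}$$
which follows from $\kappa py-f(y)=\kappa^q\big(py'-f(y')\big)$ with $y'=y\kappa^{-1/\beta}\le y$.

Taking $\lambda=1/(q\alpha)$ gives
$$\alpha\,\kappa(\lambda)^q\le\alpha e^{1/\alpha}\le\alpha+2,\qquad\rho(\lambda)\le1+\ln(q\alpha\chi). \tag{9}$$
This proves the bounds displayed in Sec. 1.

Taking $\lambda=1$ shows that $\Gamma^*=1+\ln\chi$ whenever $1+\ln\chi\ge2^q\alpha^*$. If this holds for every pair $(r,s)$ of a system, then by Proposition 1 RP₁ approaches the optimal ratio of that particular system.

### 4.2 Online Auction for Both Objectives

#### 4.2.1 Auction Design

Assume power costs, and let $q=\max_{r,s}(1+1/\beta_{rs})$. Choose curves that satisfy the Margin Condition for $(\alpha,\mathrm{id})$. They exist for every $\alpha$ above the largest $\alpha^*$ of the system. Theorem 4(b) implies $\alpha>e$.

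The welfare analysis needs only a $1/\alpha$ share of each bid's surplus over its reserve. The remaining probability can be used for profit. Auction RP₂ is RP₁ with step 2 replaced by the following rule.

- With probability $1/\alpha$, offer $\max\{\ell_i,M_i\}$.
- Otherwise offer (3) with $\rho(\lambda)$ in place of $\Gamma$, where $\lambda=1/(q\alpha)$.

#### 4.2.2 Analysis

THEOREM 5. *Assume power costs and A1–A3. Then RP₂ has the properties in Theorem 1. It is $(1+o(1))\alpha$-competitive in welfare and $(1+o(1))\Gamma_2$-competitive in profit, where*
$$\Gamma_2=\max\Big\{\alpha+2,\ \frac{\alpha}{\alpha-1}\big(1+\ln(q\alpha\chi)\big)\Big\}.$$

PROOF. Both offers are monotone and at least $M_i$, so the proof of Theorem 1 applies.

Let $\kappa\in[1,2]$, $P_c(z)=\kappa z$ and $u_i=(v_i-\kappa M_i)^+$. Then (5) holds. For a server on which the bid fits, this follows from (1). For any other server it follows from A2, as in Theorem 2.

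For welfare, take $\kappa=1$. Every accepted bid has $v_i\ge M_i$, and every bid with $v_i\ge M_i$ is accepted with probability at least $1/\alpha$. The welfare form of (2) and Lemma 3 with $\gamma=\alpha$ give the claim.

For profit, take $\kappa=\kappa(\lambda)$. By Lemmas 1(a) and 2(b), the conditional expected surcharge of bid $i$ is at least
$$(1-1/\alpha)\,u_i/\rho(\lambda)\ge u_i/\Gamma_2 .$$
By (8) and (9), the curves satisfy the Margin Condition for $(\Gamma_2,P_c)$. Now apply (2) and Lemma 3. □

Fix $\alpha$ and $q$, and let $\chi\to\infty$. By Proposition 1, every admissible auction with welfare ratio $\alpha$ has profit ratio at least $\frac\alpha{\alpha-1}\ln\chi-O(\ln\ln\chi)$. The leading term of $\Gamma_2$ is therefore optimal.

## 5. EXTENSIONS TO MORE GENERAL BIDS

This section assumes power costs.

### 5.1 Arbitrary Demand Profiles

A bid with a tiny demand in one slot can violate A2. We can drop A2 if durations are bounded.

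THEOREM 6. *Assume A1 and A3, and let every bid span at most $\Delta$ slots. Put $V_{rs}=f'_{rs}(C_{rs})+2\alpha\Delta U_r$. Suppose $\alpha$ satisfies the inequality of Theorem 4(c) for every pair $(f_{rs},V_{rs})$. Then RP₂, run with these caps and curves, has the guarantees of Theorem 5.*

For fixed exponents one can take $\alpha=\ln B+O(\ln\ln B)$, where $B=3+\max_{r,s}\Delta U_r/f'_{rs}(C_{rs})$.

PROOF. The proof of Theorem 5 uses A2 only when a bid does not fit. We show that this never happens for small $\varepsilon$. Fix a cell $(r,s,t)$, and omit its subscripts.

The accepted bids that use this cell lie within $2\Delta-1$ slots of server $s$. By A1 their total value is at most $(2\Delta-1)U_rC$. Each of them has $M_i\le v_i$, so the current load $y$ satisfies
$$\int_0^ym\le(2\Delta-1)U_rC .$$
The Margin Condition at $\bar y$ gives
$$\int_0^{\bar y}m\ge\frac{f^*(V)}\alpha\ge\frac{(V-f'(C))\,C}{\alpha}=2\Delta U_rC .$$
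Since $m\le V$, we get $\bar y-y\ge U_rC/V$, which exceeds $\varepsilon$ once $\varepsilon$ is small. □

A standard nested-interval instance shows that the dependence on $\Delta$ is necessary.

PROPOSITION 2. *Take one server and one resource with $L_1=U_1=U>f(C)/C$. On bids satisfying A1 and A3 that span at most $\Delta$ slots, every online algorithm has welfare ratio at least $\big(1-\frac{f(C)}{UC}\big)\ln\Delta$.*

PROOF. In phase $k=1,\dots,\Delta$, send small bids with constant demand on slots $1,\dots,k$, totalling $C$ per slot. If the input stops after phase $k$, then $OPT\ge k(UC-f(C))$.

Let $w_k$ be the expected load on slot 1 accepted in phase $k$, and put $Z_k=\sum_{j\le k}jw_j$. A welfare ratio $\alpha$ forces $Z_k\ge k(C-f(C)/U)/\alpha$. Summation by parts gives
$$C\ge\sum_kw_k=\frac{Z_\Delta}\Delta+\sum_{k<\Delta}\frac{Z_k}{k(k+1)}\ge\frac{C-f(C)/U}{\alpha}\sum_{k\le\Delta}\frac1k.\qquad\square$$

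### 5.2 Bidders with Several Options

Now let each bidder choose at most one of finitely many public *options*. An option $j$ consists of a server and a demand profile satisfying A2 and A3. It has its own private value $v_j$, which is either $0$ or lies in the range $[\ell_j,h_j]$ given by A1.

Use the curves of Sec. 4.2. Fix $\lambda\in(0,1/2]$ and put $\nu=\ln(\chi/\lambda)$. Draw one $\xi$ for each bidder. Offer every option that fits at the price
$$\pi_j(\xi)=M_j+e^{-\nu\xi}(h_j-M_j)^+,$$
where $M_j$ is the sum of integrals in (1) for that option. The bidder receives her best option at these prices, or nothing.

THEOREM 7. *This auction is individually rational and truthful in the values. It is $(1+o(1))\Gamma_3$-competitive in profit, where*
$$\Gamma_3=\max\{\alpha(1-\lambda)^{-q},\ \nu/(1-\lambda)\}.$$

With $H=\max\{\alpha,\ln\chi\}$ and $\lambda=1/H$, we get $\Gamma_3=H+O_q(\ln H)$.

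PROOF. The menu does not depend on the reported values, which gives the first claim. Options of value $0$ are never bought, and we delete them from the offline problem.

Let $J(\xi)=\max\{0,\max_j(v_j-\pi_j(\xi))\}$ be the bidder's utility. It is Lipschitz, and $J(0)=0$. Almost everywhere, $J'$ equals $\nu(\pi_j-M_j)$ for the chosen option $j$, and equals $0$ if she buys nothing. Her expected surcharge is therefore $J(1)/\nu$.

For every remaining option that fits, $h_j\le\chi v_j$ gives
$$J(1)\ge v_j-M_j-\lambda h_j/\chi\ge(1-\lambda)v_j-M_j .$$
Put $u_i=J(1)/(1-\lambda)$ and $P_c(z)=z/(1-\lambda)$. Then (5) holds for every option, with A2 covering those that do not fit. The expected surcharge is at least $u_i/\Gamma_3$.

By (8), the curves satisfy the Margin Condition for $(\Gamma_3,P_c)$. The proofs of (2) and Lemma 3 apply with options in place of servers, and the theorem follows. □

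## 6. PERFORMANCE EVALUATION

We compare proved worst-case guarantees and report no simulations. Table 1 takes $R=1$ and $V\le(1+\beta)f'(C)$, so Theorem 4(b) applies. The columns for [1] describe its profit auction, with the constants from the proofs of its Theorems 5 and 6. The last column bounds both ratios of RP₁ in the limit of small demands.

**Table 1: Competitive ratios**

| $\beta$ | $\chi$ | Welfare in [1] | Profit in [1] | $\alpha^*$ | $\Gamma^*$ |
|---|---|---|---|---|---|
| 1 | 50 | 16 | 48 | 4 | 5.72 |
| 1 | 1000 | 16 | 55.9 | 4 | 8.18 |
| 2 | 50 | 24 | 72 | 5.20 | 6.15 |
| 2 | 1000 | 24 | 72 | 5.20 | 8.28 |

## 7. CONCLUDING REMARKS

For small bids with bounded values, private information enters the profit problem through one function, the markup $G$. Inserting it into the known welfare inequality gives the optimal worst-case profit ratio, and posted prices approach that ratio.

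Three questions remain open. A particular system with few servers or resource types may admit a smaller ratio than the worst case. Theorem 5 settles the tradeoff between welfare and profit only to leading order in $\ln\chi$. Finally, our results do not cover the linear costs of [1, Sec. 5].

## APPENDIX

### A. PROOF OF PROPOSITION 1

We may assume $\Gamma/\alpha\le\chi$, since otherwise the right side is negative. Send a single one-slot bid with demands $\ell/L_r$, and let $\ell\to0$. Its value range is $[\ell,\chi\ell]$, and serving it costs $o(\ell)$.

The welfare guarantee at $v=\ell$ forces $x(\ell)\ge1/\alpha-o(1)$. The equivalent random price therefore equals $\ell$ with at least this probability.

Put $a=\ell\Gamma/\alpha$, and let $\Pr[v\ge w]=a/w$ on $[a,\chi\ell]$. The mean value is $a(1+\ln(\chi\alpha/\Gamma))$. The price $\ell$ earns $\ell\le a$, and no price earns more than $a$ in expectation. Hence the profit guarantee requires
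$$\frac a\Gamma\Big(1+\ln\frac{\chi\alpha}\Gamma\Big)\le\frac\ell\alpha+a\Big(1-\frac1\alpha\Big)+o(\ell).$$
Since $\ell/\alpha=a/\Gamma$, the first claim follows.

By individual rationality, expected welfare is at least expected profit. We may therefore take $\alpha=\Gamma$, which gives the second claim. □

### B. PROOF OF LEMMA 2

(a) Homogeneity and continuity of $g$ follow from its definition. Let $M<h$. Where $\pi_0>\ell$, we have $g=M+e^{-\Gamma}(h-M)$, which has the stated monotonicity. Where $\pi_0=\ell$,
$$\frac{\partial g}{\partial M}=\Big(\Gamma-\ln\frac{h-M}{\ell-M}\Big)+\frac{h-\ell}{h-M}\ge0,\qquad\frac{\partial g}{\partial\Gamma}=M-\ell<0 .$$

(b) If $M\ge h$, then $g=h\le M$. Otherwise put $a=\pi_0-M>0$. From $h\le\chi\pi_0$ we get $h-M\le\chi a+(\chi-1)M$. Apply $\ln w\le\ln(\chi/\lambda)-1+\lambda w/\chi$ with $w=(h-M)/a$. This gives
$$g\le M+a\big(\ln(\chi/\lambda)-\Gamma\big)+\frac\lambda\chi(h-M)\le\kappa(\lambda)M+a\big(\rho(\lambda)-\Gamma\big)\le\kappa(\lambda)M .$$

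(c) By (a), $G$ is nondecreasing. Part (b) with $\lambda=1$ gives $G(z)\le2z$. The range $\ell=h=z$ gives $G(z)\ge z$ for $z>0$, and letting $\ell=h\to0$ gives $G(0)=0$.

Scaling an allowed range by $w\in(0,1]$ keeps it allowed. Hence $wG(z)\le G(wz)\le G(z)$, which gives continuity on $(0,V]$. Continuity at $0$ follows from $0\le G(z)\le2z$.

(d) Put $M=\sum_cd_cz_c$. If $M=0$, use (b). Otherwise take any $c$ with $z_c>0$. Since $hz_c/M\le h/d_c\le V_c$, homogeneity gives
$$\frac{z_c}M\,g(M;\ell,h)=g\Big(z_c;\frac{\ell z_c}M,\frac{hz_c}M\Big)\le G_c(z_c).$$
Multiply by $d_c$ and sum over $c$. □

### C. PROOF OF LEMMA 4

On the compact convex set $0=y_0\le y_1\le\dots\le y_n\le C$, define the continuous concave functions
$$\Psi_k(y)=\Gamma\Big[\sum_{j\le k}z_j(y_j-y_{j-1})-f(y_k)\Big]-f^*(G(z_k)).$$
The minimax theorem [19] gives
$$\min_\mu\max_y\sum_k\mu_k\Psi_k(y)=\max_y\min_k\Psi_k(y).$$
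It suffices to show that this number is negative for some $n$. Suppose instead that for every $n$ some $y$ has all $\Psi_k(y)\ge0$. We show that $\Gamma$ is then feasible.

Define $m_n(0)=0$, $m_n=z_k$ on $(y_{k-1},y_k]$, and $m_n=V$ beyond $y_n$. Its margin satisfies $\Gamma\Lambda_n(y_k)\ge f^*(G(z_k))$ for $k=0,\dots,n$. The margin is concave on each $[y_{k-1},y_k]$, so it is at least the smaller of its endpoint values. Hence
$$\Gamma\Lambda_n(w)\ge f^*\big(G(m_n(w)-V/n)\big)\qquad(0<w\le y_n). \tag{10}$$

By Helly's selection theorem, a subsequence of the $m_n$ converges pointwise on $[0,C]$ to a nondecreasing function $m$. We may also assume that the endpoints $y_n$ converge to some $\bar y$. By dominated convergence, $\Lambda_n\to\Lambda$ uniformly on $[0,C]$.

Since $f^*$ and $G$ are continuous, (10) gives the Margin Condition on $(0,\bar y)$. It is trivial at $0$. The inequalities for $k=n$ give $\Gamma\Lambda(\bar y)\ge f^*(G(V))>0$, so $\bar y>0$. Setting $m=V$ on $[\bar y,\infty)$ yields a price curve that satisfies the Margin Condition. This contradicts the infeasibility of $\Gamma$. □

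### D. PROOF OF THEOREM 4

Rescale so that $C=1$ and $f(y)=y^{1+\beta}/(1+\beta)$. The cap becomes $V/f'(C)$, which we again call $V$. Now $f^*(p)=p^q/q$ for $0\le p\le1$, and $f^*(p)=1/q+p-1\le p^q/q$ for $p\ge1$.

**(a) Upper bound.** Let $\alpha>\alpha^*$, and take a curve for $(\alpha,\mathrm{id})$. Fix $\lambda$ and put $\Gamma=\max\{\rho(\lambda),\alpha\kappa(\lambda)^q\}$. By Lemma 2(b) and (8),
$$f^*(G(m(y)))\le\kappa(\lambda)^qf^*(m(y))\le\Gamma\Lambda(y).$$
So $\Gamma$ is feasible. Let $\alpha\downarrow\alpha^*$ and minimize over $\lambda$.

**(a) Lower bound.** Since $G(z)\ge z$, we have $\Gamma^*\ge\alpha^*$.

Let $\Gamma>\Gamma^*$. Then $\Gamma=\rho(\lambda)$ for some $\lambda\in(0,1)$, and we write $\kappa=\kappa(\lambda)$. We claim that $G(z)\ge\kappa z$ for all small $z>0$. This is clear if $\chi=1$. Otherwise take
$$h=z\,\frac{\chi-\lambda}{1-\lambda},\qquad\ell=h/\chi .$$
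Then $(h-z)/(\ell-z)=\chi/\lambda\le e^\Gamma$, so $\pi_0=\ell$. It follows that $g(z;\ell,h)=\ell-\lambda(\ell-z)=\kappa z$, which proves the claim.

Take a curve for $(\Gamma,G)$. As in Lemma 3, $m(y)\to0$ as $y\to0$. For small $y$ we therefore have
$$\Gamma\Lambda(y)\ge\kappa^qm(y)^q/q. \tag{11}$$
Since $\Lambda(y)\le y\,m(y)$, this implies $m(y)\le(q\Gamma y)^\beta$. So $w=\limsup_{y\to0}m(y)/y^\beta$ is finite.

Divide (11) by $y^{1+\beta}$ and take upper limits. This gives $\Gamma(w-1)/(1+\beta)\ge\kappa^qw^q/q$. Hence $w>1$ and
$$\Gamma\ge\kappa^q\,\frac{\beta w^q}{w-1}\ge\kappa^qA,$$
because the fraction is smallest at $w=1+\beta$. Together with $\Gamma=\rho(\lambda)$, this gives $\Gamma\ge\Phi(A)$.

**(b)** The lower bound in (a) with $\chi=1$ gives $\alpha^*\ge A$. Suppose $V\le1+\beta$. The curve $m(y)=\min\{V,(1+\beta)y^\beta\}$, which truncates the price function of [4], reaches $V$ at some $\bar y\le1$. On $[0,\bar y]$ it has $\Lambda(y)=y^{1+\beta}/q$ and $f^*(m(y))\le Ay^{1+\beta}/q$. So $\alpha^*=A$, and (a) gives $\Gamma^*=\Phi(A)$.

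**(c)** We use a power-then-exponential curve, as in [1], with different parameters. Put $\delta=\alpha/(1+\beta)\ge e$ and
$$\phi(y)=\begin{cases}(\delta y)^\beta,&y\le1/\delta,\\[2pt]1+\dfrac{e^{\alpha(y-1/\delta)}-1}{eq},&y>1/\delta .\end{cases}$$
We show that $\sigma(y)=\int_0^y\phi-f(y)-f^*(\phi(y))/\alpha$ is nonnegative on $[0,1]$.

On the first piece,
$$\sigma(y)=f(y)\Big(\frac{\delta^\beta}{1+\beta}-1\Big)\ge0,$$
since $\delta^\beta\ge e^\beta\ge1+\beta$.

On the second piece, $\sigma'(y)=1-\frac1{eq}-y^\beta$, so $\sigma$ is concave and it suffices to check $y=1$. There,
$$q\,\sigma(1)=\Big(1-\frac1\delta\Big)\Big(1-\frac1e\Big)-\frac1\alpha\ge\Big(1-\frac1e\Big)^2-\frac1e>0 .$$

Finally, $\phi(1)\ge e^{\alpha-2-\beta}/q\ge V$. So $m=\min\{\phi,V\}$, with $\bar y=\phi^{-1}(V)\le1$, is the required curve. □
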